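\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\IS}{\mathrm{IS}}
\newcommand{\cH}{\mathcal{H}}

\title{Approximate Extensive-Form Perfect Equilibrium\\ in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equilibrium refinements demand sensible play even in unlikely parts of a game.
First-order methods approximate extensive-form perfect equilibria of zero-sum
games by solving a perturbed game in which every action has probability at least
$\xi$. Their $1/\epsilon$ rates have two weaknesses. The number of iterations can
grow polynomially with the game tree. In addition, accuracy is measured at the
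root, and converting it to accuracy at an information set loses a factor that is
exponential in the depth.

We remove both losses. Consider a game with $N$ leaves, depth $d$, at most $m$
actions per information set, and chance probability at least $c$ at every leaf.
For any $\xi\in[0,1/m)$, we deterministically compute a profile of the perturbed
game with regret at most $\epsilon$ at \emph{every} information set, conditional
on reaching it, in
$(N/\epsilon)\cdot\mathrm{poly}(d,\log m,\log\frac1c,\log\frac1\epsilon)$
operations. At a further cost polynomial in $\log\frac1\xi$, every action played
with probability above $\xi$ is $\epsilon$-optimal at its information set. The
algorithm is an excessive gap method that converges linearly on an
entropy-smoothed game. It updates a decision only when an event calls for it, and
it charges the cost of these updates to negative terms in its own regret bound.
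\end{abstract}

\section{Introduction}

A Nash equilibrium of a zero-sum extensive-form game secures the value of the
game, but it need not take advantage of an opponent who leaves the equilibrium
path. \emph{Extensive-form perfect equilibrium} (EFPE)~\cite{Selten} addresses
this by giving every action a small minimum probability $\xi$ and letting the
minimum probabilities vanish. In zero-sum games an EFPE can be computed by linear
programming~\cite{FG}. For large games one wants a running time close to the size
of the game tree.

Kroer, Farina, and Sandholm~\cite{KFS} took the first step in this direction for
first-order methods. They equipped the \emph{excessive gap technique}
(EGT)~\cite{Nesterov} with a perturbed dilated entropy, and proved that it
reaches saddle-point gap $\epsilon$ in the $\xi$-perturbed game after
\begin{equation}\label{eq:old}
O\Big(\max_{i,j}|A_{ij}|\;M_{\mathcal X}M_{\mathcal Y}\,
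2^{(d_{\mathcal X}+d_{\mathcal Y})/2}\,\frac{\log m}{\epsilon}\Big)
\end{equation}
tree traversals. Here $A$ is the sequence-form payoff matrix,
$M_{\mathcal X},M_{\mathcal Y}$ are the largest $\ell_1$ norms of the players'
strategies, and $d_{\mathcal X},d_{\mathcal Y}$ are the depths of their strategy
spaces. A variant of counterfactual regret minimization (CFR) for the same problem
is given in~\cite{FKS17}. For unperturbed games, the factor exponential in the
depth was later removed~\cite{FKS21}. The kernelized method of~\cite{KOMWU} and
the analysis of Fan, Kroer, and Farina~\cite{Fan} lowered the count to
$O(\log|\mathcal V|/\epsilon)$, where $|\mathcal V|$ is the number of reduced pure
strategies, and Fan et al.\ show that their distance-generating function (DGF) is
nearly optimal. Still, $\log|\mathcal V|$ can be polynomial in the size of the
tree.

These bounds concern the gap at the root. The purpose of a refinement is better
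captured by the largest regret at any information set, conditional on reaching it.
Kroer et al.\ measure this quantity in their experiments. A gap of $\epsilon$ bounds
it only by $\epsilon$ divided by the probability of the information set, and that
probability can be as small as $\xi^{d-1}$ in a game of depth $d$, even without
chance moves. Bernasconi, Marchesi, and Trov\`o~\cite{BMT} obtain asymptotic
convergence to an exact EFPE, with a regularization weight that vanishes like a
high power of $\xi$. Liu, Farina, and Ozdaglar~\cite{LFO} solve a smoothed game
like the one used below, with bounds that depend on the reciprocal of the smallest
reach probability. For perfect Bayesian equilibrium, Konicki, Chakraborty, and
Wellman~\cite{KCW} state a bound of $O(m^2/\epsilon^2)$ iterations, each of cost
$O(Nm^2)$ on a tree of size $N$, for regret against one-step deviations. In matrix
games, $\tilde O(\epsilon^{-2/3})$ matrix-vector products are now known to
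suffice~\cite{KOS}, but that result counts queries rather than running time.

In this paper we show that regret $\epsilon$ at every information set, together
with gap $\epsilon$, can be reached deterministically in
\[
O\Big(\frac N\epsilon\Big(d\log\frac{dm}{\epsilon}+\log\frac1c\Big)^{15}\Big)
\]
operations, where $c$ is the smallest chance probability of a leaf
(Theorem~\ref{thm:main}). The bound does not depend on $\xi$, and it is nearly
linear in $N$ whenever $d$ and $\log(1/c)$ are polylogarithmic in $N$. For a
comparison, deal each player one of two private cards uniformly at random, and let
the players alternate $d$ public binary moves. Then \eqref{eq:old} gives
$O(N^{5/2}/\epsilon)$ operations and the $\log|\mathcal V|$ bound gives
$O(N^{3/2}/\epsilon)$, both for the gap only. Deducing regret $\epsilon$ at every
information set from \eqref{eq:old} costs a further factor
$N^{\Theta(\log(1/\xi))}$. Our bound for the stronger guarantee is
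$N\,\mathrm{polylog}(N/\epsilon)/\epsilon$.

Several ingredients come from earlier work. We smooth the game by the entropy of
the realized play. This is the regularizer behind agent quantal response
equilibrium~\cite{MP} and reward transformation~\cite{Perolat}, and it is called
bidilated in~\cite{LFO}. We decompose regret over decisions as CFR
does~\cite{CFR}, and scale the local steps by a reference strategy as in balanced
mirror descent~\cite{Bai}. The outer loop borrows from EGT and from iterated
smoothing~\cite{GPS}. The inner loop combines optimistic steps~\cite{RS} with
threshold-triggered updates, which are familiar from quantized-state
simulation~\cite{QSS} and interior-point methods~\cite{Karmarkar}. Our contribution
is a choice of DGF, invariant, and update rule under which each halving of the
smoothed gap takes nearly linear time, however small that gap already is. This is
why reach probabilities enter only through their logarithms.

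\section{Preliminaries}

Let $\Gamma$ be a two-player zero-sum game with perfect recall, given as a tree
with $N$ leaves. At leaf $z$, Player~1 pays $U(z)\in[-1,1]$ to Player~2. We delete
chance moves of probability zero and contract nodes that have a single child. Every
path contains at most $d\ge1$ player moves, and information set $I$ has $m_I\le m$
actions. The product of the chance probabilities on any path is at least $c$. We
count arithmetic operations, comparisons, square roots, and logarithms of real
numbers at unit cost. Logarithms are natural unless a base is shown.

\subsection{Perturbations and Approximate Perfection}

For $0\le\xi<1/m$, the game $\Gamma_\xi$ restricts both players to behavioral
strategies with $\sigma_I(a)\ge\xi$ for all $I$ and $a$. The \emph{gap} of a
profile is the sum of the amounts that the two players can gain by deviating in
$\Gamma_\xi$.

\begin{definition}
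Let $\sigma$ be a completely mixed profile of $\Gamma_\xi$. The \emph{regret at
$I$} is the most that the owner of $I$ can gain in expectation, conditional on
reaching $I$, by changing her strategy within $\Gamma_\xi$ at $I$ and at her
information sets that follow $I$.
\end{definition}

\begin{definition}
Let $\xi>0$, and let $Q_I(a)$ be the expected loss of the owner of $I$, given that
$I$ is reached and $a$ is played. A profile of $\Gamma_\xi$ is
\emph{$\epsilon$-well-supported} if $\sigma_I(a)>\xi$ implies
$Q_I(a)\le\min_{a'}Q_I(a')+\epsilon$ for all $I$ and $a$.
\end{definition}

Until the proof of Theorem~\ref{thm:main} we assume $\xi>0$.

\subsection{A Binary Sequence Form}

As in~\cite{KFS}, write $\sigma_I=\xi+(1-m_I\xi)\rho_I$ with $\rho_I$ a
distribution over actions. For each $I$, fix a full binary tree of height at most
$\lceil\log_2m\rceil$ whose leaves are the actions of $I$. We call its internal
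nodes \emph{switches}. A profile $s=(s^1,s^2)$ assigns a number $s_i\in[0,1]$ to
each switch $i$. The two edges $(i,b)$ leaving $i$ have probabilities $s_{i1}=s_i$
and $s_{i0}=1-s_i$, and $\rho_I(a)$ is the product of these along the path to $a$.
Every profile of $\Gamma_\xi$ arises in this way. We call $s$ \emph{interior} if
all $s_i\in(0,1)$. Put $\chi_i=1$ at the switches of Player~1 and $\chi_i=-1$ at
those of Player~2.

A move at $I$ can be generated as follows. Each action is \emph{forced} with
probability $\xi$. Otherwise the action is \emph{chosen} by a walk down the binary
tree. A \emph{play} $\omega$ records the leaf of $\Gamma$ that is reached and
which moves were chosen. Its \emph{steps} are the edges $(i,b)$ used by its chosen
moves, and there are at most $D=d\lceil\log_2m\rceil$ of them. We write $P_s$ and
$\E_s$ for the law of $\omega$ and its expectation. The symbols $i$ and $(i,b)$
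also denote the events that $\omega$ takes a step at $i$, or takes the step
$(i,b)$. The algorithm never enumerates plays.

For a switch $i$ of $I$, let $x_i(s)$ be the product of the owner's action
probabilities on the way to $I$ and the edge probabilities above $i$ in the tree
of $I$. Let $\pi_i(s)$ be $1-m_I\xi$ times the sum, over the nodes of $I$, of the
reach probability contributed by chance and the opponent. Then
\[
P_s(i)=x_i(s)\pi_i(s),\qquad\text{and we define}\qquad q_{ib}(s)=x_i(s)s_{ib}.
\]
The sequence-form weight of an action at $I$ is $\xi$ times the weight of the
parent sequence, plus $1-m_I\xi$ times the value of $q$ on the edge into that
action. Thus $x_i$ is affine in the owner's part of $q$, $\pi_i$ is affine in the
opponent's part, and $\E_sU$ is affine in each part. The vectors $q(s)$ form the
product of two polytopes defined by $q\ge0$ and $q_{i0}+q_{i1}=x_i$.
\emph{Convexity, averages, and convex combinations of profiles always refer to the
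coordinates $q$.}

\begin{fact}\label{fact:factor}
A play through $(i,b)$ is specified by a \emph{route}, which says which of the
owner's earlier moves were chosen, and a \emph{remainder}, which holds everything
else. Every route can be combined with every remainder. The probability of the play
is $s_{ib}$ times a route weight times a remainder weight. The route weights sum to
$x_i(s)$ and the remainder weights sum to $\pi_i(s)$. A remainder weight is a
constant times the product of $s_{jb'}$ over the opponent's steps before $i$ and
all steps after $i$.
\end{fact}

This follows from perfect recall, since the owner's earlier moves are the same at
all nodes of $I$. Next, let $s$ be interior. If we move along the segment from
$q(s)$ to $q(u)$, the ratio $q_{i1}/x_i$ has initial derivative
$(x_i(u)/x_i(s))(u_i-s_i)$. Writing $\partial_i=\partial/\partial s_i$, we obtain
for every differentiable function $G$
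\begin{equation}\label{eq:cfr}
\langle\nabla_qG(s),\,q(s)-q(u)\rangle
=\sum_i\frac{x_i(u)}{x_i(s)}\,\partial_iG(s)\,(s_i-u_i).
\end{equation}

For a leaf $z$, let $S(z)$ be the set of switches that lie above the actions on
the path to $z$, so that $|S(z)|\le D$. Put $Z_i=\{z:i\in S(z)\}$ and
$\nu_i=|Z_i|/(ND)$. Then $\nu_i\ge1/(ND)$ and $\sum_i\nu_i\le1$. The coordinate
$q_{jb}$ can depend on $s_i$ only if $Z_j\subseteq Z_i$, and
\begin{equation}\label{eq:nu}
\sum_{j:\,Z_j\subseteq Z_i}\nu_j\le D\nu_i .
\end{equation}

\subsection{The Smoothed Saddle-Point Problem}

For $\tau>0$ let $F_s(\omega)=U(\omega)+\tau\sum_{(i,b)\in\omega}\chi_i\log s_{ib}$,
and define
\[
f(s)=\E_sF_s=\E_sU+\tau\sum_i\chi_i\pi_i(s)\sum_bq_{ib}\log\frac{q_{ib}}{q_{i0}+q_{i1}} .
\]
We have $|f-\E_sU|\le\tau D$. The inner sum is a dilated entropy. So $f(\cdot,s^2)$
is convex, and its Bregman divergence at $u^1$ relative to $s^1$ is
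\begin{equation}\label{eq:breg}
\tau\sum_{i:\,\chi_i=1}x_i(u)\pi_i(s)\KL(u_i\|s_i)=\tau\,\KL(P_{u^1,s^2}\|P_s).
\end{equation}
Here $\KL(u_i\|s_i)$ is the divergence between two Bernoulli laws. The same
statement holds for $-f(s^1,\cdot)$. The function
\[
\Psi(s,v)=f(s^1,v^2)-f(v^1,s^2)
\]
is therefore convex in $s$ and concave in $v$, and $\Psi(s,v)=-\Psi(v,s)$. The
\emph{smoothed gap} of $s$ is $\max_v\Psi(s,v)$.

We use three standard properties of $\Hel(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. The
second is a crude form of an inequality of Birg\'e and Massart~\cite{BM}.

\begin{fact}\label{fact:hel}
(a) $\Hel(P,P')\le\KL(P\|P')$.
(b) If $P\le e^\Lambda P'$ with $\Lambda\ge1$, then
$\KL(P\|P')\le9\Lambda\Hel(P,P')$.
(c) If $0\le h\le D$, then $\E_{P'}h\le2\E_Ph+2D\,\Hel(P,P')$.
\end{fact}
\begin{proof}
Let $t=P/P'$. Part (a) follows from $\log t\ge2(1-t^{-1/2})$. For (b), write
$\KL=\sum P'(t\log t-t+1)$. The bracket is at most $(t-1)^2\le9(\sqrt t-1)^2$ when
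$t\le4$, and at most $\Lambda t\le4\Lambda(\sqrt t-1)^2$ otherwise. Part (c)
follows from $P'\le2P+2(\sqrt P-\sqrt{P'})^2$.
\end{proof}

\section{Distance-Generating Functions Centered at a Reference Profile}

In this section and the next we fix parameters
\begin{equation}\label{eq:L}
L\ge C_0\log(N/\xi^d),\qquad 0<\tau\le L^{-2},
\end{equation}
where $C_0$ is a sufficiently large absolute constant. Constants hidden in
$O(\cdot)$ are absolute and, in these two sections, independent of $C_0$. Since
$\xi<1/m$, we may assume that $L\ge20D$ and that $L$ exceeds any fixed constant.
Note that $|\Psi|\le4$.

Our invariant asks for a small smoothed gap. It also asks the current profile to
put enough weight on every edge that a good deviation might use. For interior $r$
define
\[
C(v,r)=\sum_{i,b}\nu_i\,\frac{q_{ib}(v)}{q_{ib}(r)} .
\]
This is linear in $v$ and convex in $r$, and $C(r,r)\le2$.

\begin{definition}
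An interior profile $r$ is \emph{$\beta$-centered} if
$\Psi(r,v)+\beta C(v,r)\le L\beta$ for all profiles $v$.
\end{definition}

\begin{lemma}\label{lem:init}
A $1$-centered profile can be computed in $O(NL)$ operations.
\end{lemma}
\begin{proof}
Let $N_{Ia}$ be the number of leaves below action $a$ of $I$, let
$N_I=\sum_aN_{Ia}$, and let $x_I$ be the owner's reach probability of $I$. Let
$\sigma^\circ_I$ maximize $\sum_aN_{Ia}\log\sigma_I(a)$ over the perturbed simplex.
It has the form $\max\{\xi,t_IN_{Ia}\}$, and $t_I$ is found by sorting. First-order
optimality gives $\sum_aN_{Ia}\sigma_I(a)/\sigma_I^\circ(a)\le N_I$ for all
feasible $\sigma_I$.

Fix $v$, and sum $N_Ix_I(v)/x_I(\sigma^\circ)$ over the information sets of one
player that follow exactly $k$ of her own moves. The sum is at most $N$ for $k=0$.
It does not increase with $k$, because the information sets directly after $(I,a)$
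have disjoint sets of leaves, all below $(I,a)$. The sum over all information sets
of both players is thus at most $2dN$.

Define $\rho_I'$ by drawing a switch $i$ of $I$ with probability proportional to
$|Z_i|$, drawing $b$ uniformly, and taking a fixed action below $(i,b)$. Let $r$ be
the profile with $\rho_I=(1-\frac1{2d})\rho^\circ_I+\frac1{2d}\rho'_I$. Then
$x_I(r)\ge x_I(\sigma^\circ)/2$. The sets $Z_i$ of the switches of $I$ have total
size at most $(D/d)N_I$, so $q_{ib}(r)\ge x_I(r)|Z_i|/(4DN_I)$. The values
$q_{ib}(v)$ on the edges of $I$ sum to at most $(D/d)x_I(v)$. Hence
\[
C(v,r)\le\frac{4D}{dN}\sum_IN_I\frac{x_I(v)}{x_I(r)}\le16D,
\]
and $\Psi(r,v)+C(v,r)\le4+16D\le L$.
\end{proof}

From now on $r$ is $\beta$-centered, with $e^{-L/8}\le\beta\le1$. Put
\[
\cH(v)=\Hel(P_{v^1,r^2},P_r)+\Hel(P_{r^1,v^2},P_r).
\]

\begin{lemma}\label{lem:center}
We have $r_{ib}\ge q_{ib}(r)\ge e^{-L/4}$ on every edge. For every profile $v$,
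\begin{equation}\label{eq:strong}
\Psi(r,v)+\beta C(v,r)+\tfrac\tau2\cH(v)\le2L\beta .
\end{equation}
\end{lemma}
\begin{proof}
Some profile $v$ has $q_{ib}(v)\ge\xi^d$, and $\beta C(v,r)\le L+4$. Therefore
$q_{ib}(r)\ge\beta\xi^d/(ND(L+4))\ge e^{-L/4}$.

Now let $v$ be arbitrary and let $y$ be the midpoint of $v$ and $r$. The Jensen gap
of a convex function at $y$ is the mean of its Bregman divergences at $v$ and at
$r$ relative to $y$. By \eqref{eq:breg}, Fact~\ref{fact:hel}(a), and the triangle
inequality for $\sqrt{\Hel}$, we get
$\Psi(r,y)\ge\frac12\Psi(r,v)+\frac\tau4\cH(v)$. Also
$C(y,r)\ge\frac12C(v,r)$. Applying the definition of a centered profile to $y$
gives \eqref{eq:strong}.
\end{proof}

We now set
\[
T=\frac{L^4}{\tau},\qquad\delta=\frac{L^2\beta}{\tau},\qquad
\eta^2=\frac{\tau}{L^6},\qquad
\mu_{ib}=P_r(i)\,r_{ib}+\delta\nu_i,\qquad\theta_i=\eta^2\delta\nu_i .
\]
Note that $D\eta\le L^{-3}$. The DGF of switch $i$ is the weighted barrier
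\[
\varphi_i(s_i)=-\mu_{i0}\log s_{i0}-\mu_{i1}\log s_{i1}.
\]
The first part of $\mu_{ib}$ is the probability of the edge under $r$. The second
is proportional to the cost of updating the switch. With $\IS(t)=t-1-\log t$, the
Bregman divergence of $\varphi_i$ is
$V_i(u_i,s_i)=\sum_b\mu_{ib}\IS(u_{ib}/s_{ib})$.

Call $u$ \emph{admissible} if $q(u)\ge q(r)/8$. An admissible $u$ has all
$u_{ib}\ge e^{-L}$. Given $u$, we write $\kappa_i=x_i(u)/x_i(r)$. The next lemma
takes the place of the usual diameter bound.

\begin{lemma}\label{lem:diam}
Every admissible $u$ satisfies
\[
\sum_i\kappa_i\big(V_i(u_i,r_i)+4\theta_i\big)
=O(T/L)\,\big(\beta C(u,r)+\tau\cH(u)\big).
\]
\end{lemma}
\begin{proof}
We have
$V_i(u_i,r_i)=P_r(i)\KL(r_i\|u_i)+\delta\nu_i\sum_b\IS(u_{ib}/r_{ib})$.
Fact~\ref{fact:hel} gives $\KL(r_i\|u_i)\le9L\,\KL(u_i\|r_i)$. By \eqref{eq:breg},
the first terms contribute at most
\[
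9L\big(\KL(P_{u^1,r^2}\|P_r)+\KL(P_{r^1,u^2}\|P_r)\big)\le81L^3\cH(u).
\]
Here we used Fact~\ref{fact:hel}(b), with likelihood ratios at most
$e^{DL}\le e^{L^2}$. For the other terms, use
$\IS(u_{ib}/r_{ib})\le u_{ib}/r_{ib}+L$ and
$\kappa_i\le\sum_bq_{ib}(u)/q_{ib}(r)$. They contribute $O(L\delta)C(u,r)$.
Finally, $L^3=\tau T/L$ and $L\delta=\beta T/L$.
\end{proof}

\section{An Event-Driven Excessive Gap Method}

One \emph{epoch} of the algorithm turns $r$ into a $(\beta/2)$-centered profile.

\subsection{Description of an Epoch}

Each switch has a payoff gradient, a barrier gradient, and a load:
\[
g_i(s)=\chi_i\frac{x_i(r)}{x_i(s)}\partial_if(s),\quad
\gamma_i(s)=-2\beta\frac{x_i(r)}{x_i(s)}\sum_{j,b}\nu_j\partial_i\log q_{jb}(s),\quad
\lambda_i(s)=x_i(r)\pi_i(s)\sum_b\frac{s_{ib}}{\mu_{ib}} .
\]
For a play through $i$, let $F^i_s(\omega)$ be $F_s(\omega)$ without the terms of
the steps before $i$. Then $g_i=\sum_{z\in Z_i}g_{z,i}$, where
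\begin{equation}\label{eq:gz}
g_{z,i}(s)=\chi_ix_i(r)\sum_b(2b-1)
\sum_{\substack{\omega\ni(i,b)\\ \omega\text{ ends at }z}}
\frac{P_s(\omega)}{q_{ib}(s)}F^i_s(\omega).
\end{equation}
To see this, differentiate to get
$\partial_if=\sum_b(2b-1)\sum_{\omega\ni(i,b)}(P_s(\omega)/s_{ib})(F_s(\omega)+\tau\chi_i)$.
The difference $F_s+\tau\chi_i-F_s^i$ depends only on the part of the play before
$i$, so its contributions for $b=0$ and $b=1$ cancel.

The epoch runs a virtual clock from $0$ to $T$. It keeps a \emph{base point} $w$,
which starts at $r$. Each switch has a pending gradient $E_i$ and a load counter
$\ell_i$. Each leaf $z$ has a \emph{debt} $R_{z,i}$ to every $i\in S(z)$. All of
these start at zero. Put
\[
H_i=\varphi_i''(w_i)=\sum_b\frac{\mu_{ib}}{w_{ib}^2},\qquad
\Delta_i=-\frac{2E_i}{H_i}.
\]
Thus $\Delta_i$ is twice the pending Newton step, and the factor two is what makes
the method optimistic. We write $G'(w)[\Delta]=\sum_j\partial_jG(w)\Delta_j$.
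Switch $i$ is \emph{due} if $E_i^2\ge\theta_iH_i$ or $\ell_i\ge1$.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm 1: one epoch.} Repeat the following until the clock reaches $T$.
\begin{enumerate}
\item While no switch is due, keep $w$ fixed and run the clock with
\[
\dot E_i=g_i(w)+\gamma_i(w),\qquad\dot\ell_i=\lambda_i(w),\qquad
\dot R_{z,i}=g_{z,i}'(w)[\Delta].
\]
\item While some switch is due, keep the clock stopped, pick a due switch $i$, and
\emph{update} it:
\begin{enumerate}
\item \emph{Settle} every $z\in Z_i$: for each $j\in S(z)$, add $R_{z,j}$ to $E_j$
and set $R_{z,j}\leftarrow0$.
\item \emph{Move}: let $w_i^+=w_i-E_i/H_i$, and set
$E_i\leftarrow E_i+\varphi_i'(w_i^+)-\varphi_i'(w_i)$, $w_i\leftarrow w_i^+$, and
$\ell_i\leftarrow0$.
\end{enumerate}
\end{enumerate}
While the clock runs, define the profile $\hat s$ by
$q(\hat s)=q(w)+q'(w)[\Delta]$. Let $\bar s$ be its average over $[0,T]$. Return
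$r^+=\frac78\bar s+\frac18r$.}}
\medskip

We check that $\hat s$ is a profile. Let $h_{ib}=\delta\nu_i/\mu_{ib}\le1$, and let
$e_{ib}=(2b-1)\Delta_i/w_{ib}$ be the relative change that $\Delta$ prescribes for
$w_{ib}$. While the clock runs we have $E_i^2\le\theta_iH_i$. Since
$H_iw_{ib}^2\ge\mu_{ib}$, this gives
\begin{equation}\label{eq:e}
e_{ib}^2\le4\eta^2h_{ib}\le4\eta^2 .
\end{equation}
Each of $x_i$, $\pi_i$, and $q_{ib}$ is a polynomial of degree at most $D$ in the
edge probabilities, with nonnegative coefficients. Its derivative in direction
$\Delta$ is therefore at most $2D\eta$ times its value in magnitude. So
$q(w)+q'(w)[\Delta]$ is positive. It also satisfies the affine equations of the
polytope, because $q(s)$ satisfies them for all $s$. With
$\alpha_i=x_i'(w)[\Delta]/x_i(w)$ we find
\begin{equation}\label{eq:shat}
x_i(\hat s)=(1+\alpha_i)x_i(w),\qquad
\hat s_{ib}=w_{ib}\Big(1+\frac{e_{ib}}{1+\alpha_i}\Big)\ge(1-4\eta)w_{ib}.
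\end{equation}

\begin{lemma}\label{lem:impl}
Algorithm 1 can be simulated exactly with $O(L^2|Z_i|)$ operations per update of
switch $i$, plus $O(NL^2)$ further operations.
\end{lemma}
\begin{proof}
Like $g_i$, the functions $\gamma_i$ and $\pi_i$ are sums over $z\in Z_i$. Their
respective terms are
\[
-\frac{2\beta}{ND}\frac{x_i(r)}{x_i(s)}\sum_{j\in S(z)}\sum_b\partial_i\log q_{jb}(s)
\qquad\text{and}\qquad\frac{P_s(z\text{ and }i)}{x_i(s)} .
\]
All three kinds of terms depend only on the coordinates in $S(z)$. Given $z$, the
moves on its path are forced or chosen independently. Hence each term, and a
directional derivative of it, can be evaluated along that path in $O(D)$ operations.

Between two settlements of leaves in $Z_j$, the quantities $E_j$ and $\ell_j$ are
linear in time and $\int_0^t\Delta_j$ is quadratic. We store their coefficients,
and keep the times at which the switches next become due in a heap. Each leaf $z$
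stores the values of $\int_0^t\Delta_j$ for $j\in S(z)$ at its last settlement. The
coordinates of $w$ in $S(z)$ have not changed since then, so its debts are obtained
by applying $g'_{z,j}(w)$ to the increments of these integrals. The integral of
$q_{jb}(\hat s)$ is accumulated in the same way at one designated leaf of $Z_j$.

An update of $i$ changes only the terms of the leaves in $Z_i$. For each such leaf
it uses $O(D^2)$ arithmetic operations and $O(D)$ heap operations, each of cost
$O(\log N)$. One pass over all leaves starts the epoch and another finishes it.
\end{proof}

\subsection{Regret at a Single Switch}

Call $w$ \emph{safe} if all $w_{ib}\ge e^{-L/2}$. In Lemmas~\ref{lem:local}--\ref{lem:global}
we consider a moment of the epoch, at clock time $t$ and after finitely many
updates, and we assume that the clock has so far run only at safe base points. The
proof of Theorem~\ref{thm:epoch} shows that this always holds.

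Let $h(\omega)$ be the sum of $h_{jb}$ over the steps of $\omega$. For a play
through $i$, let $h^i(\omega)$ omit the steps that the owner of $i$ takes before
$i$. Put
\[
M_i=\pi_i(w)\,\E_w[h^i\mid i]\ \ge\ \pi_i(w)\sum_bw_{ib}h_{ib},
\qquad J_i=g_i'(w)[\Delta].
\]
Let $n_i$ count the updates of $i$ so far for which $E_i^2\ge\theta_iH_i$ held when
$i$ was picked. Each of them earns a negative term in the regret. Below, $g_i$,
$\gamma_i$, and $\lambda_i$ are evaluated at the base point.

\begin{lemma}\label{lem:local}
All moves so far keep $w_i$ in $(0,1)$. For every $u_i\in(0,1)$,
\begin{multline*}
\int_0^t\big[(g_i+\gamma_i)(w_i+\Delta_i-u_i)+J_i(w_i-u_i)\big]
+\frac12V_i(u_i,w_i)+\frac{\theta_in_i}6\\
\le V_i(u_i,r_i)+4\theta_i+O(L\eta^2)\int_0^tx_i(r)M_i .
\end{multline*}
\end{lemma}
\begin{proof}
\emph{Growth of the debts.} Let $\bar J_i=\sum_z|\dot R_{z,i}|$. Let
$\zeta^i(\omega)$ be the sum of $|e_{jb}|$ over the steps counted in $h^i$. At a
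safe base point, $|F_w^i|+\tau\le1+\tau DL+\tau\le3$. Sum \eqref{eq:gz} over routes
using Fact~\ref{fact:factor}, and then differentiate. This gives
\[
\bar J_i\le3x_i(r)\pi_i(w)\sum_b\E_w[\zeta^i\mid(i,b)].
\]
By \eqref{eq:e}, $\zeta^i\le2D\eta$ and $(\zeta^i)^2\le4D\eta^2h^i$. For both
values of $b$ we have $H_i\lambda_i\ge x_i(r)\pi_i(w)/w_{ib}$. Hence
\begin{equation}\label{eq:J}
\frac{\bar J_i}{H_iw_{ib}}\le12D\eta\,\lambda_i,\qquad
\frac{\bar J_i^2}{H_i\lambda_i}\le72D\eta^2x_i(r)M_i,\qquad
\theta_i\lambda_i\le\eta^2x_i(r)M_i ,
\end{equation}
where the last bound follows directly from the definitions. We drop the index $i$
for the rest of the proof.

The moves of the switch divide the run into \emph{phases}. During a phase $w$ and
$H$ are constant and $\int\lambda\le1$. All debts to the switch are zero when a
phase starts. Let $A=\int\bar J/\sqrt H$, with the integral taken over the phase.
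The Cauchy--Schwarz and AM--GM inequalities give
\begin{equation}\label{eq:A}
A^2\le\int\frac{\bar J^2}{H\lambda},\qquad
2\sqrt\theta A\le\int\Big(\theta\lambda+\frac{\bar J^2}{H\lambda}\Big).
\end{equation}
While the clock runs we have $|E|\le\sqrt{\theta H}$, and a settlement does not
increase $|E|+\sum_z|R_z|$. Put $X=E+\sum_zR_z$. By \eqref{eq:J}, once the clock
has run in a phase, and until that phase ends,
\begin{equation}\label{eq:X}
\frac{|X|}{\sqrt H}\le\sqrt\theta+A,\qquad
\max_b\frac{|X|}{Hw_b}\le\eta+12D\eta\le\frac1{10}.
\end{equation}

\emph{Effect of a move.} Just before a move, $X=E$. Under the second bound in
\eqref{eq:X}, the move multiplies each $w_b$ by a factor in $[0.9,1.1]$. So
$\varphi''/H\in[1/1.21,\,1/0.81]$ between $w$ and $w^+$. The new pending gradient
is $E^+=\int_w^{w^+}(\varphi''-H)$. It follows that
\begin{equation}\label{eq:move}
|E^+|\le0.24|E|,\qquad\frac{(E^+)^2}{H^+}\le0.07\frac{E^2}H,\qquad
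V(w^+,w)\ge0.41\frac{E^2}H .
\end{equation}
In particular, a move decreases both left-hand sides in \eqref{eq:X}. No new debt
arises until the clock restarts. Therefore \eqref{eq:X} holds at all moments, with
$A$ taken from the latest phase in which the clock ran, and \eqref{eq:move} holds
for every move.

\emph{A potential function.} Let
\[
\Phi=V(u,w)+X(u-w)+E^2/H .
\]
Initially $\Phi=V(u,r)$. While the clock runs,
$\dot\Phi=(g+\gamma)(u-w-\Delta)+J(u-w)$, which is minus the integrand in the lemma.

A settlement changes only the term $E^2/H$. When the clock stops we have
$|E|\le\sqrt{\theta H}$. If the debts paid to the switch during that stop have
total absolute value $a\sqrt H$, they raise $\Phi$ by at most $2\sqrt\theta a+a^2$.
The values $a$ in a phase sum to at most $A$. So the settlements of a phase raise
$\Phi$ by at most $2\sqrt\theta A+A^2$.

A move preserves $Y=\varphi'(w)-E$, and
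$V(u,w)+E(u-w)=\varphi(u)-\varphi(w)-Y(u-w)$. By \eqref{eq:move}, the move changes
$\Phi$ by
\[
-V(w^+,w)-E(w^+-w)+\frac{(E^+)^2}{H^+}-\frac{E^2}H
=-V(w^+,w)+\frac{(E^+)^2}{H^+}\le-\frac{E^2}{3H}.
\]
If the update is counted in $n$, then $|E|/\sqrt H\ge\sqrt\theta-A$ after its
settlements. In that case $E^2/(3H)\ge\theta/6-A^2/3$.

It remains to bound $\Phi$ from below. Put $y_b=(2b-1)X/(Hw_b)$. Then
$X(u-w)=\sum_b\mu_by_b(u_b/w_b-1)$ and $\sum_b\mu_by_b^2=X^2/H$. For
$|y|\le\frac14$,
\[
\min_{\varrho>0}\big[\tfrac12\IS(\varrho)+y(\varrho-1)\big]
=\tfrac12\big(\log(1+2y)-2y\big)\ge-2y^2 .
\]
Together with \eqref{eq:X}, this gives $\Phi\ge\frac12V(u,w)-4\theta-4A^2$.

Adding up these estimates, the left-hand side in the lemma is at most
$V(u,r)+4\theta+\sum_{\text{phases}}(2\sqrt\theta A+6A^2)$. Now apply \eqref{eq:A}
and \eqref{eq:J}.
\end{proof}

\subsection{Regret in the Whole Game}

A switch may be far more likely under $w$ than under $r$, and its error terms are
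then large. The next lemma shows that the total effect of such switches is
controlled by $\cH$, which \eqref{eq:strong} controls in turn.

\begin{lemma}\label{lem:hybrid}
While the clock runs, every admissible $u$ satisfies
\[
\sum_ix_i(u)M_i+\sum_ix_i(w)\pi_i(u)\sum_bw_{ib}h_{ib}
=O\big(L\delta+L^4\cH(u)+L^4\cH(\hat s)\big).
\]
\end{lemma}
\begin{proof}
For each player and each $k\le D+1$, consider the \emph{hybrid} law of a play in
which that player uses $u$ at her steps among the first $k-1$, and all other steps
use $w$. Fix a switch $i$ of that player. By Fact~\ref{fact:factor}, $x_i(u)M_i$ is
the sum over $k\le D$ of the expectation, under the $k$-th hybrid, of $h^i$ times
the indicator that step $k$ is taken at $i$. Moreover, $x_i(w)\pi_i(u)w_{ib}$ is
the probability of $(i,b)$ under the opponent's hybrid with $k=D+1$. So the
left-hand side is at most the sum of the expectations of $h$ under all $2D+2$
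hybrids.

Take one hybrid, and let $P'$ be the law obtained by replacing $w$ with $\hat s$.
By \eqref{eq:shat}, the hybrid is at most $(1-4\eta)^{-D}P'\le2P'$. The chain rule
gives
\[
\KL(P_r\|P')\le\sum_{s\in\{u,\hat s\}}\sum_iP_r(i)\KL(r_i\|s_i)
=\sum_{s\in\{u,\hat s\}}\big(\KL(P_r\|P_{s^1,r^2})+\KL(P_r\|P_{r^1,s^2})\big).
\]
All edge probabilities of $u$ and $\hat s$ are at least $e^{-L}$. By
Fact~\ref{fact:hel}(b), the last expression is at most $9L^2(\cH(u)+\cH(\hat s))$.
The choice of $\mu_{ib}$ gives $\E_rh=\sum_{i,b}P_r(i)r_{ib}h_{ib}\le2\delta$.
Parts (a) and (c) of Fact~\ref{fact:hel} now yield
$\E_{P'}h\le4\delta+18DL^2(\cH(u)+\cH(\hat s))$.
\end{proof}

\begin{lemma}\label{lem:global}
Every admissible $u$ satisfies
\begin{multline*}
\int_0^t\big[\Psi(\hat s,u)+\beta C(u,\hat s)\big]
+\sum_i\kappa_i\Big(\frac12V_i(u_i,w_i)+\frac{\theta_in_i}6\Big)\\
\le O(\beta T)+O(T/L)\big(\beta C(u,r)+\tau\cH(u)\big)
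+O(\tau/L)\int_0^t\cH(\hat s).
\end{multline*}
\end{lemma}
\begin{proof}
We multiply Lemma~\ref{lem:local} by $\kappa_i$, sum over $i$, and bound the
resulting integrand from below.

\emph{Payoff terms.} Let $G(s)=\sum_i\kappa_ig_i(s)(s_i-u_i)$. The terms that
involve $g_i$ and $J_i$ add up to exactly $G(w)+G'(w)[\Delta]$. By \eqref{eq:cfr}
and \eqref{eq:breg},
\[
G(s)=\Psi(s,u)+\tau K(s),\qquad K(s)=\sum_ix_i(u)\pi_i(s)\KL(u_i\|s_i).
\]
Since $q(\hat s)-q(w)=q'(w)[\Delta]$, the linearization of $\Psi(\cdot,u)$ falls
short of $\Psi(\hat s,u)$ by a Bregman divergence:
\[
\Psi(w,u)+\Psi(\cdot,u)'(w)[\Delta]
=\Psi(\hat s,u)-\tau\sum_ix_i(\hat s)\pi_i(u)\KL(\hat s_i\|w_i).
\]
We bound $\KL$ by the $\chi^2$ divergence and use \eqref{eq:shat} and
\eqref{eq:e}. This gives
\[
x_i(\hat s)\KL(\hat s_i\|w_i)\le2x_i(w)\sum_bw_{ib}e_{ib}^2
\le8\eta^2x_i(w)\sum_bw_{ib}h_{ib}.
\]
Next, $|\pi_i'(w)[\Delta]|\le\pi_i(w)/2$, so
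\[
K(w)+K'(w)[\Delta]\ge\sum_ix_i(u)\pi_i(w)
\Big(\tfrac12\KL(u_i\|w_i)-\sum_bu_{ib}e_{ib}\Big).
\]
The variational formula for $\KL$ and the identity $\sum_bw_{ib}e_{ib}=0$ give
\[
2\sum_bu_{ib}e_{ib}\le\KL(u_i\|w_i)+\log\sum_bw_{ib}\exp(2e_{ib})
\le\KL(u_i\|w_i)+4\sum_bw_{ib}e_{ib}^2 .
\]
Hence $K(w)+K'(w)[\Delta]\ge-8\eta^2\sum_ix_i(u)M_i$. In total, the payoff terms
are at least $\Psi(\hat s,u)$ minus $8\tau\eta^2$ times the left-hand side of
Lemma~\ref{lem:hybrid}.

\emph{Barrier terms.} By \eqref{eq:cfr},
$\sum_i\kappa_i\gamma_i(w_i-u_i)=2\beta(C(u,w)-C(w,w))\ge2\beta C(u,w)-4\beta$.
We have $|\partial_i\log q_{jb}(w)\,\Delta_i|\le2\eta$, so \eqref{eq:nu} gives
\[
\sum_i\kappa_i|\gamma_i\Delta_i|\le8D\eta\beta\sum_i\nu_i\frac{x_i(u)}{x_i(w)}
\le8D\eta\beta\,C(u,w).
\]
Also $C(u,w)\ge(1-2D\eta)C(u,\hat s)$. The barrier terms are therefore at least
$\beta C(u,\hat s)-4\beta$.

\emph{Errors.} The error in the payoff terms and the error in
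Lemma~\ref{lem:local} accrue at a rate of $O(L\eta^2)$ times the bound of
Lemma~\ref{lem:hybrid}. By the choice of $\eta$ and $\delta$, this rate is
$O(\beta)+O(\tau/L)(\cH(u)+\cH(\hat s))$. Lemma~\ref{lem:diam} bounds the
remaining terms.
\end{proof}

We apply Lemma~\ref{lem:global} twice. Comparing with $r$ bounds the work, because
no sequence of profiles can do much better than a near-equilibrium. Comparing with
other profiles gives the progress.

\begin{theorem}\label{thm:epoch}
Let $r$ be $\beta$-centered with $e^{-L/8}\le\beta\le1$. Then Algorithm 1 stops
after $O(NL^{12}/\tau)$ operations, and $r^+$ is $(\beta/2)$-centered.
\end{theorem}
\begin{proof}
Take $u=r$, so that $\kappa_i=1$, $\cH(u)=0$, and $C(u,r)\le2$. By
\eqref{eq:strong} and antisymmetry,
$\Psi(\hat s,r)\ge\frac\tau2\cH(\hat s)-2L\beta$. Since $L$ is large,
Lemma~\ref{lem:global} gives
\begin{equation}\label{eq:budget}
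\frac\tau4\int_0^t\cH(\hat s)+\frac12\sum_iV_i(r_i,w_i)+\frac16\sum_i\theta_in_i
\le3L\beta T=3L^3\delta .
\end{equation}

\emph{Safety.} The first base point is safe by Lemma~\ref{lem:center}. Suppose the
clock has run only at safe base points. Then \eqref{eq:budget} and
$\mu_{ib}\ge\delta/(ND)$ give $\IS(r_{ib}/w_{ib})\le6L^3ND$ for the current $w$.
Because $\IS(\varrho)\ge\varrho/2-1$, we get
$r_{ib}/w_{ib}\le12L^3ND+2\le e^{L/4}$. So the current $w$ is safe. By induction on
the number of updates, all base points are safe.

\emph{Work.} By \eqref{eq:budget}, $\sum_i\nu_in_i\le18L^3/\eta^2=18L^9/\tau$.
Every update not counted in $n_i$ has $\ell_i=1$, so there are at most
$\int_0^t\lambda_i$ such updates. By \eqref{eq:J}, Lemma~\ref{lem:hybrid} with
$u=r$, and \eqref{eq:budget},
\[
\sum_i\nu_i\int_0^t\lambda_i\le\frac1\delta\int_0^t\sum_ix_i(r)M_i
=O\Big(LT+\frac{L^7}\tau\Big)=O\Big(\frac{L^7}\tau\Big).
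\]
These bounds hold after any finite number of updates. So the number of updates is
finite and the clock reaches $T$. Since $|Z_i|=ND\nu_i$, Lemma~\ref{lem:impl}
bounds the work by $O(L^2\cdot ND\cdot L^9/\tau)=O(NL^{12}/\tau)$.

\emph{Progress.} Let $v$ be any profile. The profile $u=\frac78v+\frac18r$ is
admissible. Apply Lemma~\ref{lem:global} at $t=T$. Its last term is $O(\beta T)$
by \eqref{eq:budget}. Convexity and then \eqref{eq:strong} give
\begin{align*}
\Psi(\bar s,u)+\beta C(u,\bar s)
&\le O(\beta)+O(1/L)\big(\beta C(u,r)+\tau\cH(u)\big)\\
&\le O(\beta)+\tfrac17\big(2L\beta-\Psi(r,u)\big).
\end{align*}
Multiply by $\frac78$, and use the convexity of $\Psi(\cdot,u)$ and the bound
$q(r^+)\ge\frac78q(\bar s)$. We obtain
\[
\Psi(r^+,u)+\tfrac{49}{64}\beta C(u,r^+)\le\tfrac14L\beta+O(\beta).
\]
By concavity, $\Psi(r^+,u)\ge\frac78\Psi(r^+,v)+\frac18\Psi(r^+,r)$, and
$\Psi(r^+,r)\ge-L\beta$ because $r$ is $\beta$-centered. Also
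$C(u,r^+)\ge\frac78C(v,r^+)$. Therefore
\[
\Psi(r^+,v)+\tfrac12\beta C(v,r^+)\le\tfrac37L\beta+O(\beta)\le\tfrac12L\beta .\qedhere
\]
\end{proof}

Starting from Lemma~\ref{lem:init} and running $\lceil L/(8\log2)\rceil$ epochs
gives linear convergence on the smoothed game.

\begin{theorem}\label{thm:smooth}
Under \eqref{eq:L}, an interior profile with smoothed gap at most $Le^{-L/8}$ can
be computed deterministically in $O(NL^{13}/\tau)$ operations.
\end{theorem}

\section{Convergence at Every Information Set}

The smoothing changes conditional values by only $O(\tau D)$, however unlikely the
conditioning event is. So $\tau$ can stay close to $\epsilon$. Only the smoothed
gap has to be smaller than the reach probabilities, and
Theorem~\ref{thm:smooth} makes that cheap.

\begin{theorem}\label{thm:ws}
Let $0<\xi<1/m$ and $0<\epsilon\le1/2$. Each of the following can be computed
deterministically in $O\big((N/\epsilon)\log^{15}(1/(\epsilon c\xi^d))\big)$
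operations:
\begin{enumerate}
\item[(a)] a profile of $\Gamma_\xi$ with gap at most $\epsilon$ and regret at most
$\epsilon$ at every information set;
\item[(b)] an $\epsilon$-well-supported profile of $\Gamma_\xi$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $p=c\xi^d$. Every profile of $\Gamma_\xi$ reaches every leaf with probability
at least $p$, and so $N\le1/p$. Take $L=C_1\log(1/(\epsilon p))$ for a large
absolute constant $C_1\ge2C_0$, and take $\tau=\epsilon/L^2$. Then \eqref{eq:L}
holds. Within the stated time, Theorem~\ref{thm:smooth} returns a profile $s$ whose
smoothed gap is at most
\[
\epsilon_0:=Le^{-L/8}\le\tau p\Big(\frac{\epsilon\xi}{64d}\Big)^2 .
\]
In particular, neither player can gain more than $\epsilon_0$ in $f$.

(a) The gap of $s$ is at most $\epsilon_0+2\tau D\le\epsilon$. Consider a deviation
at $I$ and at the owner's later information sets. Plays that avoid $I$ keep their
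probabilities and their values of $F$. The steps before $I$ keep their law and
their terms in $F$. So the owner's gain in $f$ is $P_s(I)$ times her conditional
gain from $U$ and from the terms of the steps from $I$ on. Under either profile,
those terms have conditional expectation at most $\tau D$ in absolute value. The
regret at $I$ is therefore at most $\epsilon_0/p+2\tau D\le\epsilon$.

(b) As a function of $\rho_I$ alone, the owner's smoothed loss is a constant plus
\[
P_s(I)(1-m_I\xi)\sum_a\rho_I(a)\big(\tilde Q_I(a)+\tau\log\rho_I(a)\big).
\]
Here $\tilde Q_I(a)$ includes the terms of the later steps, so
$|\tilde Q_I(a)-Q_I(a)|\le\tau D$. The minimizer is
$\rho_I^*\propto\exp(-\tilde Q_I/\tau)$, and comparing with it gives
$p(1-m_I\xi)\tau\KL(\rho_I\|\rho_I^*)\le\epsilon_0$.

Call $a$ \emph{bad} if $Q_I(a)>\min_{a'}Q_I(a')+\epsilon/2$. The bad actions have
$\rho_I^*$-mass at most $m\exp(2D-L^2/2)\le\epsilon\xi/(64d)$. By Pinsker's
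inequality, their total probability in excess of $\xi$ is
\[
(1-m_I\xi)\rho_I(\text{bad})\le\frac{\epsilon\xi}{64d}
+\sqrt{\frac{\epsilon_0}{\tau p}}\le\frac{\epsilon\xi}{32d}.
\]
At every information set, move this excess to an action that minimizes $Q_I$. This
takes $O(N)$ operations. Each action probability changes by a factor within
$e^{\pm\epsilon/(16d)}$. So each conditional probability of a leaf changes by a
factor within $e^{\pm\epsilon/8}$, and each $Q_I(a)$ changes by at most
$e^{\epsilon/8}-1\le\epsilon/4$. An action that now has probability above $\xi$ was
not bad, so it is within $\epsilon$ of the new minimum.
\end{proof}

For the regret guarantee, the dependence on $\xi$ can be removed altogether.

\begin{theorem}\label{thm:main}
Let $0\le\xi<1/m$ and $0<\epsilon\le1/2$. A completely mixed profile of
$\Gamma_\xi$ with gap at most $\epsilon$ and regret at most $\epsilon$ at every
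information set can be computed deterministically in
\[
O\Big(\frac N\epsilon\Big(d\log\frac{dm}\epsilon+\log\frac1c\Big)^{15}\Big)
\]
operations.
\end{theorem}
\begin{proof}
Let $\xi_0=\epsilon/(8dm)$. If $\xi\ge\xi_0$, apply Theorem~\ref{thm:ws}(a).
Otherwise apply it to $\Gamma_{\xi_0}$ with accuracy $\epsilon/2$. The output is a
profile of $\Gamma_\xi$. Any deviation $\sigma'$ becomes feasible in
$\Gamma_{\xi_0}$ if we replace $\sigma_I'$ by $\xi_0+(1-m_I\xi_0)\sigma_I'$ wherever
it deviates. This changes each move by at most $m\xi_0$ in total variation. So it
changes the value of the deviation, from the root or from the information set where
it starts, by at most $2dm\xi_0=\epsilon/4$. The regrets in $\Gamma_\xi$ are thus
at most $3\epsilon/4$, and the gap is at most $\epsilon$.
\end{proof}

With $\xi=0$, the output and its Bayesian beliefs form a consistent assessment of
the original game that is sequentially rational up to $\epsilon$.

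\section{Conclusion and future research}

We showed that approximate perfection at every information set can be reached at
rate $1/\epsilon$, in time equal to the size of the tree times a polynomial in the
depth and in logarithmic terms. The bound contains no norm of a strategy space, no
factor exponential in the depth, and no inverse reach probability.

The result is asymptotic, and we have not run experiments. We made no attempt to
lower the exponent $15$, and we have not analyzed bit complexity. If only the gap at
the root matters, earlier bounds remain better when $\log|\mathcal V|$ is small or
the game is very deep. Our profiles satisfy the optimality conditions of the
perturbed game approximately; we do not claim that they are close to an exact EFPE
in distance.

Two questions seem natural. The first is whether event-driven updates with
practical thresholds can compete with CFR variants on real games. The second is
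whether the method extends to quasi-perfect equilibrium, where the perturbation acts
on sequences and Fact~\ref{fact:factor} would need a replacement.

\begin{thebibliography}{99}\small
\bibitem{Bai} Y.~Bai, C.~Jin, S.~Mei, and T.~Yu. Near-optimal learning of
extensive-form games with imperfect information. In \emph{ICML}, 2022.
\bibitem{BMT} M.~Bernasconi, A.~Marchesi, and F.~Trov\`o. Last-iterate convergence
to trembling-hand perfect equilibria. arXiv:2208.08238, 2022.
\bibitem{BM} L.~Birg\'e and P.~Massart. Minimum contrast estimators on sieves:
exponential bounds and rates of convergence. \emph{Bernoulli}, 4, 1998.
\bibitem{Fan} Z.~Fan, C.~Kroer, and G.~Farina. On the optimality of dilated entropy
and lower bounds for online learning in extensive-form games. In \emph{NeurIPS},
2024.
\bibitem{FG} G.~Farina and N.~Gatti. Extensive-form perfect equilibrium computation
in two-player games. In \emph{AAAI}, 2017.
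\bibitem{FKS17} G.~Farina, C.~Kroer, and T.~Sandholm. Regret minimization in
behaviorally-constrained zero-sum games. In \emph{ICML}, 2017.
\bibitem{FKS21} G.~Farina, C.~Kroer, and T.~Sandholm. Better regularization for
sequential decision spaces: fast convergence rates for Nash, correlated, and team
equilibria. In \emph{EC}, 2021.
\bibitem{KOMWU} G.~Farina, C.-W.~Lee, H.~Luo, and C.~Kroer. Kernelized
multiplicative weights for 0/1-polyhedral games. In \emph{ICML}, 2022.
\bibitem{GPS} A.~Gilpin, J.~Pe\~na, and T.~Sandholm. First-order algorithm with
$O(\ln(1/\epsilon))$ convergence for $\epsilon$-equilibrium in two-person zero-sum
games. \emph{Mathematical Programming}, 133, 2012.
\bibitem{KOS} I.~Karmarkar, L.~O'Carroll, and A.~Sidford. Solving matrix games with
near-optimal matvec complexity. arXiv:2601.02347, 2026.
\bibitem{Karmarkar} N.~Karmarkar. A new polynomial-time algorithm for linear
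programming. \emph{Combinatorica}, 4, 1984.
\bibitem{QSS} E.~Kofman and S.~Junco. Quantized-state systems: a DEVS approach for
continuous system simulation. \emph{Transactions of the Society for Modeling and
Simulation International}, 18, 2001.
\bibitem{KCW} C.~Konicki, M.~Chakraborty, and M.~P.~Wellman. Computing perfect
Bayesian equilibria, with application to empirical game-theoretic analysis. In
\emph{AAMAS}, 2026. arXiv:2602.15233.
\bibitem{KFS} C.~Kroer, G.~Farina, and T.~Sandholm. Smoothing method for
approximate extensive-form perfect equilibrium. In \emph{IJCAI}, 2017.
arXiv:1705.09326.
\bibitem{LFO} M.~Liu, G.~Farina, and A.~Ozdaglar. A policy-gradient approach to
solving imperfect-information games with best-iterate convergence.
arXiv:2408.00751, 2024.
\bibitem{MP} R.~McKelvey and T.~Palfrey. Quantal response equilibria for extensive
form games. \emph{Experimental Economics}, 1, 1998.
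\bibitem{Nesterov} Y.~Nesterov. Excessive gap technique in nonsmooth convex
minimization. \emph{SIAM Journal on Optimization}, 16, 2005.
\bibitem{Perolat} J.~Perolat et al. From Poincar\'e recurrence to convergence in
imperfect information games: finding equilibrium via regularization. In
\emph{ICML}, 2021.
\bibitem{RS} A.~Rakhlin and K.~Sridharan. Optimization, learning, and games with
predictable sequences. In \emph{NIPS}, 2013.
\bibitem{Selten} R.~Selten. Reexamination of the perfectness concept for
equilibrium points in extensive games. \emph{International Journal of Game Theory},
4, 1975.
\bibitem{CFR} M.~Zinkevich, M.~Johanson, M.~Bowling, and C.~Piccione. Regret
minimization in games with incomplete information. In \emph{NIPS}, 2007.
\end{thebibliography}

\end{document}
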